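\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{mathtools}
\usepackage{algorithm, algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Complexity of Stability Certification for Approximate Nonlinear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Practical stability of an approximate nonlinear model predictive controller can be certified by showing, through branch-and-bound on convex relaxations, that its cost is within $\eta\|x\|^2+\beta$ of optimal over a region containing the equilibrium. We ask how many convex programmes this requires. For quadratic costs and $n$ states, every such certificate needs at least a constant multiple of $(\eta+\beta)^{-n/2}\log(2+\eta/\beta)$. For smooth dynamics, sufficiently long horizons and controllers that meet the tolerance with a margin, we give a deterministic branching rule whose count is bounded independently of the horizon, assuming a constraint qualification and second-order accurate concave overestimators of the controller's cost. The count matches the lower bound if the controller uses at most half the tolerance, the state constraints are inactive along optimal trajectories, and a twist condition holds. Optimal solutions need not be unique or isolated. Without the twist condition, the exponent can be arbitrarily large even for scalar systems.
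\end{abstract}

\section{Introduction}
Replacing the online optimisation in nonlinear model predictive control (NMPC) by an approximate control law moves the computational effort offline, where the law must be both constructed and certified. Certificates based on cost suboptimality over a partition of the state space are well established for convex and mixed-integer convex problems \cite{Johansen2004,Bemporad2006,Malyuta2019}. Learned controllers have also been certified through their approximation error, using mixed-integer optimisation \cite{Fabiani2023}, sampling \cite{Hertneck2018} or Lipschitz bounds \cite{Alsmeier2026}.

For nonconvex NMPC, Wang, Margellos and Cannon \cite{Wang2026} recently proposed to certify a suboptimality bound $\eta\|x\|^2+\beta$ by branch-and-bound. Their method subdivides both the region of initial states and the state--input domain at every prediction stage, and solves a convex relaxation at each node. It performs well on a two-state example, but no bound on the number of nodes is given. With $n$ states, $n_u$ inputs and horizon $N$, refining every coordinate to width $\sqrt\beta$ would produce of the order of $\beta^{-N(n+n_u)/2}$ nodes.

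Existing complexity results do not settle the matter. Analyses of the cluster problem estimate the number of boxes around an isolated minimiser in terms of the growth of the objective, and the estimates are exponential in the number of variables unless the relaxations are sufficiently tight \cite{Du1994,Wechsung2014,Kannan2017}. Run-time bounds independent of the number of variables are available for individual problems under regularity conditions on the cost functional \cite{Houska2019}. For $T$-stage nonconvex problems, dual dynamic programming reaches accuracy $\epsilon$ in $O((2T/\epsilon)^n)$ iterations, each of which solves nonconvex subproblems globally \cite{Zhang2022}. Multi-level dynamic programming achieves better rates under convexity assumptions around the optimal trajectories \cite{Akian2023}. A stability certificate, however, must cover every state in a region. This includes states at which the optimal solution jumps or is not isolated, and these cannot in general be removed by perturbing the initial state, since the whole region is prescribed.

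This raises the question of how many convex programmes a certificate needs, and whether the number grows with the horizon. For quadratic costs, we show that it is always at least a constant multiple of
\begin{equation}\label{eq:phi}
\Phi_n(\eta,\beta)\coloneqq(\eta+\beta)^{-n/2}\log(2+\eta/\beta).
\end{equation}
We then give a branching rule for the relaxations of \cite{Wang2026} whose count is bounded uniformly over all sufficiently long horizons. This requires smooth dynamics, a constraint qualification, accurate overestimators of the controller's cost, and a controller that meets the tolerance with a margin. If the controller uses at most half the tolerance, the state constraints are inactive along optimal trajectories and a twist condition holds, the count is $O(\Phi_n(\eta,\beta))$. The twist condition is satisfied, for instance, when the input enters additively and the drift has an invertible Jacobian. In this setting, neither nonconvexity, nor the horizon, nor the number of inputs affects the order of the complexity.

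The main step shows that the near-optimal trajectories from all initial states together form a set with the covering numbers of an $n$-dimensional ball. It is an approximate version of an argument of Minty \cite{Minty1962}, which was developed in \cite{Alberti1999} and used in \cite{McCann2012} to prove that optimal transport plans lie on Lipschitz manifolds. We also draw on semiconcavity of value functions \cite{Cannarsa2004}, exponential decay of sensitivity \cite{Na2020}, and packing arguments from Lipschitz optimisation \cite{Munos2011,Bachoc2021}. The integral in our lower bound is analogous to that of \cite{Bachoc2021}, and turnpike behaviour has previously been used to guide branch-and-bound in mixed-integer control \cite{Faulwasser2020}.

Section~\ref{sec:certificates} defines certificates and proves the lower bound. Section~\ref{sec:bnb} presents the branching rule and its complexity. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} concludes. The estimates on near-optimal trajectories are proved in Appendix~\ref{app:geometry}.

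\section{Certificates of Cost Suboptimality}
\label{sec:certificates}

\subsection{Problem Formulation}

Consider the system $x_{k+1}=f(x_k,u_k)$ with constraints $x_k\in\mathcal X\subset\mathbb R^n$ and $u_k\in\mathcal U\subset\mathbb R^{n_u}$, where $\mathcal X$ and $\mathcal U$ are compact convex polytopes. We place the equilibrium at the origin, assumed interior to $\mathcal W=\mathcal X\times\mathcal U$, and rescale so that $\mathcal W\subseteq[-1,1]^{n+n_u}$. The stage and terminal costs are
\begin{equation}
\ell(x,u)=x^\top Qx+u^\top Ru,\qquad V_f(x)=x^\top Px,
\end{equation}
with $Q,R,P\succ0$, and we write $q=\lambda_{\min}(Q)$. The terminal set $\mathcal X_f\subseteq\mathcal X$ is a compact convex neighbourhood of the origin.

A \emph{candidate} of horizon $N$ is a sequence $\mathbf w=(w_0,\ldots,w_N)$ with $w_j=(z_j,u_j)\in\mathcal W$ for $j<N$ and $w_N=z_N\in\mathcal X_f$. Its \emph{defects} and cost are
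\begin{equation}
e_j=z_{j+1}-f(w_j),\qquad J(\mathbf w)=\sum_{j=0}^{N-1}\ell(w_j)+V_f(z_N).
\end{equation}
A candidate with zero defects is a \emph{trajectory}, and $V_N(x)$ is the least cost of a trajectory with $z_0=x$. The region to be certified is a convex polytope $\mathcal D\subseteq\mathcal X$ with the origin in its interior.

\begin{assumption}\label{ass:standing}
We have $f=g^+-g^-$, where the components of $g^\pm$ are convex on $\mathcal W$ and $C^2$ on a neighbourhood of $\mathcal W$. The linearisation of $f$ at the origin is stabilisable. For every $x\in\mathcal X_f$, there is $u\in\mathcal U$ with $f(x,u)\in\mathcal X_f$ and
\begin{equation}
\ell(x,u)+V_f(f(x,u))\leq V_f(x).
\end{equation}
Finally, $V_{N_0}$ is finite on $\mathcal D$ for some $N_0$.
\end{assumption}

Throughout, $N\geq N_0$. The terminal condition gives $V_{N+1}\leq V_N$, with $V_N\leq V_f$ on $\mathcal X_f$. Since $V_{N_0}$ is bounded on $\mathcal D$, there is a constant $b$, independent of $N$, such that
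\begin{equation}\label{eq:quadratic_bound}
V_N(x)\leq b\|x\|^2,\qquad\forall x\in\mathcal D.
\end{equation}

The approximate controller returns a trajectory from each $x\in\mathcal D$, whose cost we denote by $G(x)\geq V_N(x)$. No continuity of the controller is assumed. Given $0\leq\eta<q$ and $\beta\geq0$, the statement to be certified is
\begin{equation}\label{eq:target}
G(x)-V_N(x)\leq\eta\|x\|^2+\beta,\qquad\forall x\in\mathcal D.
\end{equation}
When $\mathcal D$ contains a suitable sublevel set of $V_N$, this implies practical stability with an ultimate bound of order $\sqrt{\beta/(q-\eta)}$ \cite[Theorem~1]{Wang2026}.

A \emph{node} $\mathcal N$ consists of a convex polytope $\mathcal D_s\subseteq\mathcal D$, convex polytopes $B_0,\ldots,B_{N-1}\subseteq\mathcal W$, and a concave function $\overline J$ with $\overline J\geq G$ on $\mathcal D_s$. A trajectory belongs to $\mathcal N$ if $z_0\in\mathcal D_s$ and $w_j\in B_j$ for all $j<N$. Following \cite{Wang2026}, let $\mathcal R(\mathcal N)$ be the set of candidates with $z_0\in\mathcal D_s$ for which there are convex weights $\lambda_{j,v}$ on the vertices $v$ of $B_j$ such that $w_j=\sum_v\lambda_{j,v}v$ and
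\begin{equation}\label{eq:relaxation}
\begin{aligned}
g^+(w_j)-\sum_v\lambda_{j,v}g^-(v)&\leq z_{j+1}\\
&\leq\sum_v\lambda_{j,v}g^+(v)-g^-(w_j).
\end{aligned}
\end{equation}
This set is convex and contains every trajectory belonging to $\mathcal N$. By Taylor's theorem, there is a constant $\kappa$ such that its members satisfy
\begin{equation}\label{eq:defect}
\|e_j\|\leq\kappa\operatorname{diam}(B_j)^2.
\end{equation}
These are the only properties of \eqref{eq:relaxation} that we use.

Each node defines the convex programme
\begin{equation}\label{eq:programme}
\gamma_\eta(\mathcal N)=\sup_{\mathbf w\in\mathcal R(\mathcal N)}\bigl[\overline J(z_0)-\eta\|z_0\|^2-J(\mathbf w)\bigr].
\end{equation}
The node is \emph{dead} if $\gamma_\eta(\mathcal N)\leq\beta$, which includes the infeasible case. Otherwise it is \emph{live}, and any $\mathbf w\in\mathcal R(\mathcal N)$ with objective value above $\beta$ is called a \emph{witness}. A \emph{certificate} is a finite family of dead nodes such that every trajectory starting in $\mathcal D$ belongs to one of them. Applying this to optimal trajectories shows that a certificate proves \eqref{eq:target}. A successful run of \cite[Algorithm~1]{Wang2026} with valid overestimators and tolerance $\beta$ produces one.

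\subsection{A Lower Bound}

The following bound holds for every controller, horizon and branching rule.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{ass:standing} holds, and let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. Every certificate has at least
\begin{equation}\label{eq:lower}
\frac{1}{\omega_n}\Bigl(\frac{q}{32}\Bigr)^{n/2}\int_{\mathcal D}\frac{dx}{(\eta\|x\|^2+\beta)^{n/2}}
\end{equation}
nodes. For $\beta>0$, this is at least $c\,\Phi_n(\eta,\beta)$, where $c>0$ depends only on $q$ and $\mathcal D$. For $\beta=0$, no certificate exists.
\end{theorem}

\begin{proof}
Let $\mathbf w$ and $\mathbf w'$ be optimal trajectories from $x$ and $x'$ that belong to the same dead node. Then $\hat{\mathbf w}=\frac34\mathbf w+\frac14\mathbf w'$ lies in $\mathcal R(\mathcal N)$. Since $\overline J$ is concave, $\overline J\geq V_N$ and $J$ is a quadratic form,
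\begin{equation}
\overline J(\hat z_0)\geq\tfrac34J(\mathbf w)+\tfrac14J(\mathbf w')=J(\hat{\mathbf w})+\tfrac3{16}J(\mathbf w-\mathbf w').
\end{equation}
As the node is dead,
\begin{equation}
\tfrac3{16}J(\mathbf w-\mathbf w')\leq\eta\|\hat z_0\|^2+\beta\leq2\eta\|x\|^2+\tfrac18\eta\|x-x'\|^2+\beta.
\end{equation}
Using $\eta\|x-x'\|^2\leq J(\mathbf w-\mathbf w')$, and writing $\sigma(x)=\eta\|x\|^2+\beta$, we obtain
\begin{equation}\label{eq:pair}
q\|x-x'\|^2\leq J(\mathbf w-\mathbf w')\leq32\,\sigma(x).
\end{equation}

Let $A$ be the closure of the set of initial states of the optimal trajectories belonging to the node. If $A$ is nonempty, let $x$ minimise $\sigma$ on $A$. By \eqref{eq:pair}, $A$ lies in the ball of radius $(32\sigma(x)/q)^{1/2}$ about $x$, so $\int_A\sigma^{-n/2}\leq\omega_n(32/q)^{n/2}$. These sets cover $\mathcal D$, which proves \eqref{eq:lower}.

The integrand is at least $(n(\eta+\beta))^{-n/2}$ on $\mathcal D$, and at least $(2\eta)^{-n/2}\|x\|^{-n}$ where $\eta\|x\|^2\geq\beta$. Integrating both estimates over a ball about the origin contained in $\mathcal D$ gives the bound $c\,\Phi_n(\eta,\beta)$. For $\beta=0$, the integral diverges.
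\end{proof}

\section{Horizon-Independent Branch-and-Bound}
\label{sec:bnb}

\subsection{Assumptions}

Let $V_\infty(x)$ be the least value of $\sum_{j\geq0}\ell(w_j)$ over infinite sequences in $\mathcal W$ that start at $x$ and satisfy the dynamics. By a diagonal argument, the minimum is attained for $x\in\mathcal D$. Let $\mathcal O$ be the set of all minimisers starting in $\mathcal D$. Our regularity assumptions concern only this set.

\begin{assumption}\label{ass:licq}
For every $\mathbf w\in\mathcal O$ and $i\geq1$, the active inequalities among those defining $u_0,\ldots,u_{i-1}\in\mathcal U$ and $z_1,\ldots,z_i\in\mathcal X$ have linearly independent gradients with respect to $(u_0,\ldots,u_{i-1})$.
\end{assumption}

This is the linear independence constraint qualification (LICQ). It is automatic if $\mathcal U$ is a box and no state constraint is active.

Let $H(w,p)=\ell(w)+p^\top f(w)$. A \emph{costate} of $\mathbf w\in\mathcal O$ is a bounded sequence $(p_j)_{j\geq0}$ such that, for all $j$ and all $v\in\mathcal U$,
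\begin{equation}\label{eq:costate}
p_j=\nabla_xH(w_j,p_{j+1}),\quad\nabla_uH(w_j,p_{j+1})^\top(v-u_j)\geq0.
\end{equation}
The next assumption is needed only for the sharp exponent.

\begin{assumption}\label{ass:twist}
Every $\mathbf w\in\mathcal O$ has $z_j\in\operatorname{int}\mathcal X$ for $j\geq1$. For every costate of $\mathbf w$ and every $j$, the matrix $f_x(w_j)$ is invertible, and
\begin{equation}\label{eq:twist}
M_j\coloneqq H_{uu}-f_u^\top f_x^{-\top}H_{xu},
\end{equation}
evaluated at $(w_j,p_{j+1})$, has positive definite symmetric part.
\end{assumption}

We call the condition on $f_x$ and $M_j$ the \emph{twist condition}, since it allows $u_j$ to be recovered locally from $(z_j,p_j)$. If $f(x,u)=a(x)+\Gamma u$, then $M_j=2R$, so the condition holds whenever the Jacobian of $a$ is invertible. It is not a second-order sufficient condition, and Section~\ref{sec:continuum} shows that it permits a continuum of optimal solutions. Input constraints may be active.

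As in \cite{Wang2026}, we regard overestimators of $G$ as available. Let $\widehat G_s$ be the concave envelope of $G$ on $\mathcal D_s$, defined as the infimum of its affine majorants.

\begin{assumption}\label{ass:over}
There is a constant $\Lambda_0>0$ such that, for each dyadic cube $E$ of side $h$, a concave function $\overline J:\mathbb R^n\to\mathbb R$ is available with $G\leq\overline J\leq\widehat G_s+\Lambda_0h^2$ on $\mathcal D_s=E\cap\mathcal D$.
\end{assumption}

Such a function always exists. Indeed, $\widehat G_s$ is continuous on the polytope $\mathcal D_s$ \cite[Theorem~10.2]{Rockafellar1970}, so it is uniformly approximated by minima of finitely many affine majorants. We count the programmes \eqref{eq:programme}, each of size $O(N)$, and not the work needed to construct $\overline J$.

\subsection{The Branching Rule}

Each node is described by a dyadic cube $E$ of side $h$ for $z_0$, and by an interval, called an \emph{edge}, for every other coordinate of $w_0,\ldots,w_{N-1}$. The polytopes $\mathcal D_s$ and $B_j$ are the intersections of the resulting boxes with $\mathcal D$ and $\mathcal W$. For the $2^n$ root nodes, $E$ is an orthant of $[-1,1]^n$ and every edge is $[-1,1]$.

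Let $r$ be the smallest power of two with $E\subseteq[-r,r]^n$, and set $t=r/h$. If the origin is a vertex of $E$, then $t=1$. Otherwise $t\geq2$, every $x\in E$ has $\|x\|_\infty\geq r/2$, and all dyadic subcubes of $E$ have the same $r$.

Given a resolution $\tau$, the edges at stage $j<\tau^{-1/2}$ have the \emph{target length}
\begin{equation}\label{eq:target_length}
d_j=\max\{h(j+1)^2,\ \tau r(j+1)^4\}.
\end{equation}
Edges at later stages are never cut. The first term keeps late edges wider than the spread of the near-optimal trajectories. The second stops their refinement early, while there are still few nodes. The procedure is given in Algorithm~\ref{alg:main}. It differs from that of \cite{Wang2026} in the choice of cuts, and in retaining the edges when $E$ is subdivided.

\begin{algorithm}[t]
\caption{Horizon-Independent Certification}
\label{alg:main}
\begin{algorithmic}[1]
\Require Tolerances $\eta$, $\beta$
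\For{$\tau=1/2,1/4,1/8,\ldots$}
    \State $\mathscr Q\gets\{\text{root nodes}\}$, $\mathscr C\gets\varnothing$
    \While{$\mathscr Q\neq\varnothing$}
        \State Remove a node from $\mathscr Q$ and solve \eqref{eq:programme}
        \If{the node is dead}
            \State Add it to $\mathscr C$
        \ElsIf{some edge exceeds its target length}
            \State Test the child given by its lower third
            \State Cut the edge at $1/3$ if this child is dead,
            \Statex \hspace{2.1cm} and at $2/3$ otherwise
            \State Add both children to $\mathscr Q$
        \ElsIf{$h>\tau r$}
            \State Split $E$ into $2^n$ cubes, keeping all edges
            \State Add the children to $\mathscr Q$
        \Else
            \State Abandon this run and go to the next $\tau$
        \EndIf
    \EndWhile
    \State \Return $\mathscr C$
\EndFor
\end{algorithmic}
\end{algorithm}

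\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{ass:standing}, \ref{ass:licq} and \ref{ass:over} hold. There exist $N_1$, $\nu\geq n$ and $C$, depending only on the system, costs, constraints, $\mathcal D$ and $\Lambda_0$, with the following property. Let $N\geq N_1$, $0\leq\theta\leq\eta<q$ and $0<\epsilon\leq\beta\leq1$, and suppose that
\begin{equation}\label{eq:margin}
G(x)-V_N(x)\leq(\eta-\theta)\|x\|^2+\beta-\epsilon,\quad\forall x\in\mathcal D.
\end{equation}
Then Algorithm~\ref{alg:main} returns a certificate after solving at most
\begin{equation}\label{eq:upper}
C(\theta+\epsilon)^{-\nu/2}\log(2+\theta/\epsilon)
\end{equation}
convex programmes. If Assumption~\ref{ass:twist} also holds, then we can take $\nu=n$.
\end{theorem}

The algorithm needs neither the margins $\theta,\epsilon$ nor any of the constants. For a controller that uses at most half the tolerance, we may take $(\theta,\epsilon)=(\eta/2,\beta/2)$. Under Assumptions~\ref{ass:standing}--\ref{ass:over}, Theorems~\ref{thm:lower} and \ref{thm:upper} then show that the smallest certificate and the work of Algorithm~\ref{alg:main} are both $\Theta(\Phi_n(\eta,\beta))$, uniformly in $N\geq N_1$. For fixed $\eta>0$ and $\beta\to0$, both are $\Theta(\log(1/\beta))$ even without Assumption~\ref{ass:twist}, and hence also when state constraints are active.

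The certificate can be expressed using affine overestimators alone, provided they may differ between nodes. At a dead node, $\overline J$ lies below the convex function
\begin{equation*}
x\mapsto\eta\|x\|^2+\beta+\inf\{J(\mathbf w):\mathbf w\in\mathcal R(\mathcal N),\ z_0=x\},
\end{equation*}
and an affine function can be placed between the two \cite[Theorem~31.1]{Rockafellar1970}.

\subsection{Counting the Nodes}

From now on, $C$ and $c$ denote positive constants that may change from line to line, but do not depend on $N$, $h$, $r$, $\tau$, the tolerances or the controller. The proof of Theorem~\ref{thm:upper} uses two results established in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:semiconcave}
Suppose Assumptions~\ref{ass:standing} and \ref{ass:licq} hold. For all sufficiently large $N$ and every $x\in\mathcal D$, there is $p\in\mathbb R^n$ such that, for all $x'\in\mathcal D$,
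\begin{equation}\label{eq:semiconcave}
V_N(x')\leq V_N(x)+p^\top(x'-x)+C\|x'-x\|^2.
\end{equation}
\end{lemma}

Fix $\Lambda>0$. For $0<h\leq r\leq1$, let $\mathcal S_N(h,r)$ be the set of candidates with $z_0\in\mathcal D$, $\|z_0\|_\infty\leq r$ and
\begin{subequations}\label{eq:near_optimal}
\begin{align}
J(\mathbf w)&\leq V_N(z_0)+\Lambda h^2,\\
\|e_j\|&\leq\Lambda h^2(j+1)^8,\qquad j<\min\{N,\sqrt{r/h}\}.
\end{align}
\end{subequations}
We measure distances between candidates by $d(\mathbf w,\mathbf w')=\max_j\|w_j-w_j'\|$.

\begin{proposition}\label{prop:geometry}
Suppose Assumptions~\ref{ass:standing} and \ref{ass:licq} hold. There are integers $m$ and $\nu\geq n$ such that, for all sufficiently large $N$, all $0<h\leq r\leq1$ and all $\mathbf w,\mathbf w'\in\mathcal S_N(h,r)$:
\begin{enumerate}
\item[(a)] $J(\mathbf w)\geq V_N(z_0)-Ch^2$;
\item[(b)] $d(\mathbf w,\mathbf w')\leq C\bigl(h+\max_{j\leq m}\|w_j-w_j'\|\bigr)$;
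\item[(c)] $\mathcal S_N(h,r)$ is covered by at most $C(r/h)^\nu$ sets of diameter at most $Ch$.
\end{enumerate}
Under Assumption~\ref{ass:twist}, (c) holds with $\nu=n$. Here $C$ and the threshold on $N$ may depend on $\Lambda$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Subdivision preserves the covering of all trajectories, so any output is a certificate. We first bound the work in one run, with $\tau$ fixed.

\emph{Step 1: Edge lengths.}
Since $h$, $r$ and $\tau$ are powers of two, and cubes are split only when $h>\tau r$, every node has $\tau t\leq1$. A cube is split only when all targets are met, and splitting reduces each target by a factor of at most two. At the roots, $d_j\geq1$. Hence every edge at a stage $j<\tau^{-1/2}$ has length at most
\begin{equation}\label{eq:edge_upper}
2d_j\leq2h(j+1)^4.
\end{equation}
Along a branch of the tree, each edge is therefore cut at most twice before the next split, as $2(2/3)^2<1$. An edge is cut only when it is longer than $d_j\geq h$, so all edges have length at least $h/3$.

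If $t\geq2$, the cube has the same $r$ as its parent cube. The target at stage $j$ then differs from its previous value only if $2h(j+1)^2>\tau r(j+1)^4$, that is, only if $j+1<\sqrt{2/(\tau t)}$. If $t=1$, at most $2\tau^{-1/2}$ stages have targets. In both cases, a branch contains at most $C(\tau t)^{-1/2}$ nodes with a given cube.

\emph{Step 2: Witnesses are nearly optimal.}
Let $U(x)=V_N(x)+(\eta-\theta)\|x\|^2+\beta-\epsilon$, so that $G\leq U$ by \eqref{eq:margin}. By Lemma~\ref{lem:semiconcave}, for each $x\in\mathcal D_s$ there is an affine majorant of $U$ on $\mathcal D_s$ whose value at $x$ is at most $U(x)+Ch^2$. Assumption~\ref{ass:over} then gives $\overline J\leq U+Ch^2$ on $\mathcal D_s$. Every witness therefore satisfies
\begin{equation}\label{eq:witness}
J(\mathbf w)\leq V_N(z_0)-\theta\|z_0\|^2-\epsilon+Ch^2.
\end{equation}
Together with \eqref{eq:defect}, \eqref{eq:edge_upper} and $\sqrt t\leq\tau^{-1/2}$, this shows that $\mathbf w\in\mathcal S_N(h,r)$ for a constant $\Lambda$, which we now fix. Proposition~\ref{prop:geometry}(a) and \eqref{eq:witness} give
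\begin{equation}\label{eq:live}
\theta\|z_0\|^2+\epsilon\leq Ch^2.
\end{equation}

\emph{Step 3: Late cuts leave at most one live child.}
Consider a cut at a stage $j>m$, and suppose that the children given by the lower and upper thirds of the edge are both live. Step~2 applies to their witnesses. By \eqref{eq:edge_upper}, these differ by at most $Ch$ at stages $0,\ldots,m$, and hence by at most $C_1h$ at every stage by Proposition~\ref{prop:geometry}(b), for a constant $C_1$. However, they differ by more than $h(j+1)^2/3$ in the coordinate being cut.

Choose $m_1>m$ with $m_1^2\geq3C_1$, and take $N_1\geq m_1$. For $j\geq m_1$, one of the two outer thirds is dead. The algorithm cuts off such a third, so at most one child is live.

\emph{Step 4: Packing.}
Fix $h$ and $r$, and group the live nodes with these values by the number of cuts made since their cube was created. By Step~1, there are at most $C(\tau t)^{-1/2}$ groups.

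Take two nodes in one group. Neither is an ancestor of the other. Either they descend from different roots, or their last common ancestor has two live children. In the latter case, Step~3 shows that this ancestor was divided by splitting its cube or by a cut at a stage $j<m_1$. In either case, their boxes for stages $0,\ldots,m_1-1$ have disjoint interiors in $\mathbb R^{m_1(n+n_u)}$.

Each such box contains a cube of side $h/3$ that contains the projection of a witness. By Proposition~\ref{prop:geometry}(c), these cubes lie in a union of $Ct^\nu$ balls of radius $Ch$. Comparing volumes, each group has at most $Ct^\nu$ nodes. The number of live nodes with given $h$ and $r$ is thus at most
\begin{equation}\label{eq:level_count}
C\tau^{-1/2}t^{\nu-1/2}.
\end{equation}

\emph{Step 5: Summation.}
By \eqref{eq:live}, live nodes have $t\leq T_r\coloneqq\min\{1/\tau,\,Cr/\sqrt\epsilon\}$. Summing \eqref{eq:level_count} over powers of two $t\leq T_r$ gives at most $C\tau^{-1/2}T_r^{\nu-1/2}$. At most $C\log(2+\tau^2/\epsilon)$ dyadic values $r\leq1$ have $T_r=1/\tau$, and the remaining values contribute a geometric series. Apart from the roots, every programme is charged to a live parent, which accounts for at most $2^n+3$ of them. The run therefore solves at most
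\begin{equation}\label{eq:run_count}
C\tau^{-\nu}\log(2+\tau^2/\epsilon)
\end{equation}
programmes.

If the run is abandoned, some live node has $h=\tau r$. Then $t\geq2$, so its witnesses have $\|z_0\|\geq r/2$, and \eqref{eq:live} gives $(\theta+\epsilon)r^2/4\leq C\tau^2r^2$. Consequently, the algorithm terminates and uses only resolutions $\tau\geq c\sqrt{\theta+\epsilon}$. Summing \eqref{eq:run_count} over these powers of two yields \eqref{eq:upper}.
\end{proof}

\section{Examples}
\label{sec:examples}

The first two examples are stated before rescaling.

\subsection{Coupled-Tanks System}

The example of \cite{Wang2026} has $f(x,u)=a(x)+\Gamma u$ on $\mathcal X=[0.1,30]^2$, with $Q=I$. The Jacobian of $a$ is triangular, with diagonal entries $1-c_i/(2\sqrt{x_i})$, where $c_1\approx0.530$ and $c_2\approx0.571$. Since $2\sqrt{0.1}>0.63$, these entries lie in $(0,1)$ throughout $\mathcal X$. The linearisation is therefore stable, and the twist condition holds.

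The equilibrium is at distance greater than $12.6$ from the boundary of $\mathcal X$. If $V_{10}\leq158<12.6^2$ on $\mathcal D$, no element of $\mathcal O$ can reach this boundary. Given terminal ingredients as in Assumption~\ref{ass:standing}, Assumptions~\ref{ass:licq} and \ref{ass:twist} then hold. For sufficiently long horizons and controllers using at most half the tolerance, the number of programmes needed is
\begin{equation}
\Theta\bigl((\eta+\beta)^{-1}\log(2+\eta/\beta)\bigr).
\end{equation}
Theorem~\ref{thm:lower}, which also applies to the horizon $N=10$ used in \cite{Wang2026}, is consistent with the concentration of subdivisions near the equilibrium reported there. By \eqref{eq:pair}, some such concentration is unavoidable as $\beta\to0$, even for the exact NMPC law.

\subsection{A Continuum of Optimal Solutions}
\label{sec:continuum}

Let $f(x,u)=a(x)+u$, $Q=R=1$, $P=3/2$, $\mathcal X=\mathcal U=[-20,20]$, $\mathcal X_f=[-1,1]$ and $\mathcal D=[-1,6]$. Set $\psi(z)=0.59-2(z-2.5)^2$. Choose a smooth $a$ with $a'>0$ and $a(6)=5$, such that $a(z)=\sqrt{5/6}\,z$ on $[-1,1]$ and $0.6a^2\geq\psi$, with equality on $I=[2.3,2.4]$. This is possible because $\sqrt{5\psi/3}$ is strictly increasing on $I$ and takes values in $(\sqrt{5/6},1)$ there.

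The terminal condition holds with $u=-0.6a(x)$. Since $V_1\leq61$ on $\mathcal D$, the state constraints are inactive on $\mathcal O$. Assumptions~\ref{ass:standing}--\ref{ass:twist} are therefore satisfied.

We have $V_k(z)\geq1$ for $|z|>1$, and $\min_u[u^2+1.5(y+u)^2]=0.6y^2$. Induction on $k$ then gives $V_k(z)=1.5z^2$ on $[-1,1]$ and
\begin{equation}
V_{k+1}(z)\geq z^2+\min\{0.6a(z)^2,1\},
\end{equation}
with equality if $|a(z)|\leq1$. For $N\geq2$, a trajectory from $x=6$ with $z_1=z$ thus costs at least
\begin{equation}
36+(z-5)^2+z^2+\psi(z)=49.09,
\end{equation}
and this value is attained for every $z\in I$. By \eqref{eq:pair} with $\eta=0$, at least $c\beta^{-1/2}$ nodes are needed to cover the optimal trajectories from this one state. Theorem~\ref{thm:upper} shows that, for long horizons and controllers using at most half the tolerance, the whole region costs only a constant factor more.

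\subsection{Failure of the Twist Condition}

The twist condition cannot be omitted from the last assertion of Theorem~\ref{thm:upper}, and $\nu$ cannot be bounded in terms of $n$ and $n_u$.

\begin{proposition}\label{prop:no_twist}
For every integer $k\geq1$, there is a problem with $n=n_u=1$ that satisfies Assumptions~\ref{ass:standing} and \ref{ass:licq}, has no active state constraints after stage zero, and for which every certificate with $N\geq k$ and $\beta>0$ has at least $c_k(\eta+\beta)^{-(k+1)/2}$ nodes, where $c_k>0$.
\end{proposition}

\begin{proof}
Let $\delta=2^{-k}$, $Q=R=1$, $P=2$, $\mathcal X=\mathcal X_f=\mathcal D=[-1,1]$ and $\mathcal U=[-\delta/4,\delta/4]$. Choose a smooth $\chi$ with $0\leq\chi(x)\leq\min\{4/\delta^2,1/x^2\}$ and $\chi(x)=1/x^2$ for $|x|\geq\delta$, and define
\begin{equation}
f(x,u)=x\sqrt{(1-\chi(x)u^2)/2}.
\end{equation}
This function is smooth near $\mathcal W$, so it is a difference of smooth convex functions there. It satisfies $|x|/2\leq|f(x,u)|\leq|x|/\sqrt2$ and
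\begin{equation}
\ell(x,u)+V_f(f(x,u))=V_f(x)+u^2(1-x^2\chi(x)).
\end{equation}
The assumptions follow, and $V_N=V_f$ for all $N$.

From $x\in[1/2,1]$, any inputs give $z_j\geq\delta$ for $j<k$. Hence arbitrary $u_0,\ldots,u_{k-1}\in\mathcal U$, followed by zeros, are optimal. The corresponding vectors $(x,u_0,\ldots,u_{k-1})$ fill a box of dimension $k+1$. By \eqref{eq:pair}, each dead node accounts for a subset of diameter at most $\sqrt{32(\eta+\beta)}$. Comparing volumes proves the claim.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have bounded the number of convex programmes needed to certify the cost suboptimality of approximate NMPC with quadratic costs and smooth dynamics. Under a constraint qualification, and given accurate overestimators and a margin in the tolerance, a deterministic branching rule makes this number bounded uniformly over all sufficiently long horizons. With inactive state constraints and a twist condition, the rule attains the optimal order $\Phi_n(\eta,\beta)$ for controllers that use at most half the tolerance. The constants and the threshold horizon come from compactness arguments and may be large, and we have not tested the rule numerically. The sharp exponent in the presence of active state constraints remains open.

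\appendices
\section{Near-Optimal Trajectories}
\label{app:geometry}

Assumptions~\ref{ass:standing} and \ref{ass:licq} hold throughout this appendix. Lemma~\ref{lem:semiconcave} and Proposition~\ref{prop:geometry} are derived from two lemmas. The first describes the problem near the equilibrium, and the second reduces the initial stages to a local analysis around $\mathcal O$. For a trajectory of horizon $k$, the adjoint sequence is defined by
\begin{equation}\label{eq:adjoint}
p_k=2Pz_k,\qquad p_j=\nabla_xH(w_j,p_{j+1}).
\end{equation}

\begin{lemma}\label{lem:tail}
There are $r_0>0$ and $\rho\in(0,1)$ such that, for every $k\geq1$ and $\|x\|<r_0$, the problem of horizon $k$ has a unique optimal trajectory $\mathbf w^\star(x)$. It satisfies
\begin{equation}\label{eq:decay}
\|w_j^\star\|+\|p_j\|\leq C\rho^j\|x\|,\qquad\nabla_uH(w_j^\star,p_{j+1})=0.
\end{equation}
The maps $x\mapsto w_j^\star(x)$ and $x\mapsto p_0(x)=\nabla V_k(x)$ are Lipschitz, uniformly in $j$ and $k$. Moreover, every candidate of horizon $k$ with $z_0=x$ satisfies
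\begin{equation}\label{eq:tail}
J(\mathbf w)\geq V_k(x)-C\|x\|\sum_j\rho^j\|e_j\|+c\sum_j\|w_j-w_j^\star\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf w^\star$ be any optimal trajectory from $x$, and let $\mu$ be the smallest eigenvalue of $Q$, $R$ and $P$. For small $r_0$, its cost is at most $V_f(x)$, so it stays in the interiors of $\mathcal W$ and $\mathcal X_f$. Its remaining cost $c_j$ from stage $j$ then satisfies $c_j\leq\|P\|\|z_j^\star\|^2$ and $c_{j+1}\leq c_j-q\|z_j^\star\|^2$. Thus $c_j$ decays geometrically, and $\|w_j^\star\|\leq C\rho^j\|x\|$. As no constraint is active, $\nabla_uH=0$ at each stage.

Let $K$ be a stabilising gain for the linearisation. Adding $K^\top\nabla_uH=0$ to \eqref{eq:adjoint} gives
\begin{equation}\label{eq:stabilised}
p_j=2Qz_j^\star+2K^\top Ru_j^\star+(f_x+f_uK)^\top p_{j+1},
\end{equation}
with derivatives evaluated at $w_j^\star$. For small $r_0$, the matrices $(f_x+f_uK)^\top$ are uniform contractions in a fixed norm, which proves \eqref{eq:decay}. Subtracting \eqref{eq:stabilised} for two optimal trajectories, from $x$ and $x'$, also gives
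\begin{equation}\label{eq:adjoint_lipschitz}
\|p_0-p_0'\|\leq C\,d(\mathbf w^\star,\mathbf w^{\star\prime}).
\end{equation}

Let $\mathbf w$ be any candidate, with any initial state, and set $\Delta_j=w_j-w_j^\star$. We have $\nabla\ell(w_j^\star)=(p_j,0)-Df(w_j^\star)^\top p_{j+1}$. Summation by parts therefore gives
\begin{align}
\nabla J(\mathbf w^\star)^\top&(\mathbf w-\mathbf w^\star)=p_0^\top(z_0-x)\notag\\
&+\sum_{j<k}p_{j+1}^\top\bigl(z_{j+1}-z_{j+1}^\star-Df(w_j^\star)\Delta_j\bigr).
\end{align}
The last bracket equals $e_j+O(\|\Delta_j\|^2)$, uniformly on $\mathcal W$. Since $J(\mathbf w-\mathbf w^\star)\geq\mu\sum_j\|\Delta_j\|^2$ and $\|p_{j+1}\|\leq Cr_0$, for small $r_0$ we obtain
\begin{align}
J(\mathbf w)\geq{}&V_k(x)+p_0^\top(z_0-x)\notag\\
&+\sum_{j<k}p_{j+1}^\top e_j+\frac\mu2\sum_j\|\Delta_j\|^2.\label{eq:lagrangian}
\end{align}
This proves \eqref{eq:tail} and uniqueness.

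Finally, apply \eqref{eq:lagrangian} to $\mathbf w=\mathbf w^\star(x')$, exchange $x$ and $x'$, and add. This yields $\mu\sum_j\|\Delta_j\|^2\leq(p_0'-p_0)^\top(x'-x)$, which together with \eqref{eq:adjoint_lipschitz} gives the Lipschitz bounds. By \eqref{eq:lagrangian}, $p_0(x)$ is a subgradient of $V_k$ on the ball $\|x\|<r_0$. Being continuous, it is the gradient.
\end{proof}

The values of $V_\infty$ along $\mathcal O$ are uniformly bounded, and $V_\infty\leq V_f$ on $\mathcal X_f$. Hence $V_\infty(z_j)\leq C\|z_j\|^2$ along $\mathcal O$, and the first part of the preceding proof shows that its elements decay at a uniform geometric rate. We fix $m\geq1$ such that $\|z_m\|\leq r_0/2$ for all $\mathbf w\in\mathcal O$.

Next, fix $\bar{\mathbf w}\in\mathcal O$, with initial state $\bar x$, and an integer $i\geq1$. Write $\mathbf u$ and $\mathbf e$ for the first $i$ inputs and defects. Let $\varphi(x,\mathbf u,\mathbf e)$ collect the constraint functions in Assumption~\ref{ass:licq} that are active at $\bar{\mathbf w}$, evaluated along $z_0=x$, $z_{j+1}=f(w_j)+e_j$. Their Jacobian $\varphi_{\mathbf u}$ at $\bar{\mathbf w}$ has full row rank. Applying the implicit function theorem to corrections of $\mathbf u$ in the range of $\varphi_{\mathbf u}^\top$ gives a $C^2$ map $\Psi(x,\mathbf u,\mathbf e,x')$, defined near $(\bar x,\bar{\mathbf u},0,\bar x)$, such that
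\begin{equation}\label{eq:psi}
\varphi(x',\Psi,0)=\varphi(x,\mathbf u,\mathbf e),\qquad\Psi(x,\mathbf u,0,x)=\mathbf u.
\end{equation}
If no constraint is active, take $\Psi=\mathbf u$. Inactive constraints remain inactive nearby. Thus, if $(x,\mathbf u,\mathbf e)$ satisfies the constraints over these $i$ stages, so do the inputs $\Psi$ applied from $x'\in\mathcal D$ with zero defects.

\begin{lemma}\label{lem:compact}
Let $\mathbf w^k$ be candidates of horizons $N_k\to\infty$ with $z_0^k\in\mathcal D$. Suppose that $e_j^k\to0$ for each $j$, and that $\limsup_k[J(\mathbf w^k)-V_{N_k}(z_0^k)]\leq0$. Then a subsequence converges, stage by stage, to an element of $\mathcal O$.
\end{lemma}

\begin{proof}
A subsequence converges stage by stage to an infinite sequence in $\mathcal W$ that satisfies the dynamics and starts at some $x\in\mathcal D$. Its cost is at most $\limsup_kV_{N_k}(z_0^k)$. Take $\bar{\mathbf w}\in\mathcal O$ starting at $x$, and $i$ so large that $\bar z_i\in\operatorname{int}\mathcal X_f$. For large $k$, the inputs $\Psi(x,\bar{\mathbf u},0,z_0^k)$ are feasible for horizon $i$ from $z_0^k$. Hence
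\begin{equation}
\limsup_kV_{N_k}(z_0^k)\leq\limsup_kV_i(z_0^k)\leq V_\infty(x)+V_f(\bar z_i).
\end{equation}
Letting $i\to\infty$ shows that the limit is optimal.
\end{proof}

From now on, $i=m$. For $N>m$, define
\begin{equation}
F_N(x,\mathbf u)=\sum_{j<m}\ell(z_j,u_j)+V_{N-m}(z_m),
\end{equation}
where the states follow the exact dynamics from $x$. By Lemma~\ref{lem:tail}, for each $\bar{\mathbf w}\in\mathcal O$ the gradient of $F_N$ is bounded and Lipschitz near $(\bar x,\bar{\mathbf u})$, uniformly in $N$.

\begin{proof}[Proof of Lemma~\ref{lem:semiconcave}]
Suppose that \eqref{eq:semiconcave} fails with constant $k$ at some $x_k\in\mathcal D$ and horizon $N_k\geq k$. By Lemma~\ref{lem:compact}, we may assume that optimal trajectories from $x_k$, with first $m$ inputs $\mathbf u_k$, converge to some $\bar{\mathbf w}\in\mathcal O$. For large $k$, the function
\begin{equation}
x'\mapsto F_{N_k}\bigl(x',\Psi(x_k,\mathbf u_k,0,x')\bigr)
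\end{equation}
has a uniformly bounded and Lipschitz gradient on a ball of fixed radius about $x_k$. It majorises $V_{N_k}$ on the intersection of this ball with $\mathcal D$, with equality at $x_k$. Thus \eqref{eq:semiconcave} holds there with a fixed constant and bounded $p$. By \eqref{eq:quadratic_bound}, it extends to all of $\mathcal D$ with a larger fixed constant, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Write $t=r/h$. By \eqref{eq:quadratic_bound}, every $\mathbf w\in\mathcal S_N(h,r)$ has $J(\mathbf w)\leq Cr^2$. Since $f$ is Lipschitz and $f(0)=0$, it follows that
\begin{equation}\label{eq:crude}
\|w_j\|+\|e_j\|\leq Cr\quad\text{for all }j<N,\qquad\|w_N\|\leq Cr.
\end{equation}
When $t$ is bounded, $r=O(h)$ and all three claims are immediate. We may therefore assume that $t$ is large, and hence that $h\leq1/t$ is small.

We use the following reduction repeatedly. If an estimate does not hold with a single constant for all large $N$ and $t$, then it fails with constant $k$ for some $N_k,t_k\geq k$. By Lemma~\ref{lem:compact}, a subsequence of the offending candidates converges to some $\bar{\mathbf w}\in\mathcal O$. It therefore suffices to prove the estimate for the late members of such a sequence, with a constant that may depend on the sequence.

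\emph{Step 1: Removing the defects.}
We claim that each $\mathbf w\in\mathcal S_N(h,r)$ has a corresponding trajectory $\tilde{\mathbf w}$ from the same initial state, which has $\|\tilde z_m\|<r_0$, is optimal from stage $m$ onwards, and satisfies
\begin{equation}\label{eq:repair}
J(\tilde{\mathbf w})\leq J(\mathbf w)+Ch^2,\qquad d(\mathbf w,\tilde{\mathbf w})\leq Ch.
\end{equation}

Along a convergent sequence, take the first $m$ inputs of $\tilde{\mathbf w}$ to be $\Psi(z_0,\mathbf u,\mathbf e,z_0)$. Since $\|\mathbf e\|\leq Ch^2$, the inputs and states up to $z_m$ change by $O(h^2)$. Let $w_j^\star$, $j\geq m$, be the optimal continuation from $z_m$. By \eqref{eq:near_optimal} and \eqref{eq:crude},
\begin{equation}
\|z_m\|\sum_{j\geq m}\rho^{j-m}\|e_j\|\leq Ch^2+Cr^2\rho^{\sqrt t}\leq Ch^2,
\end{equation}
because $r^2=t^2h^2$ and $t^2\rho^{\sqrt t}$ is bounded. Applying \eqref{eq:tail} from stage $m$, and using the Lipschitz continuity of $V_{N-m}$, we obtain
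\begin{equation}
J(\mathbf w)\geq J(\tilde{\mathbf w})-Ch^2+c\sum_{j\geq m}\|w_j-w_j^\star\|^2.
\end{equation}
As $J(\tilde{\mathbf w})\geq V_N(z_0)\geq J(\mathbf w)-\Lambda h^2$, the last sum is $O(h^2)$. Lemma~\ref{lem:tail} also gives $\|w_j^\star-\tilde w_j\|\leq Ch^2$ for $j\geq m$. This proves \eqref{eq:repair}.

Claim (a) follows from $J(\tilde{\mathbf w})\geq V_N(z_0)$. By Lemma~\ref{lem:tail}, $\tilde{\mathbf w}$ is a uniformly Lipschitz function of its \emph{head} $(z_0,\tilde u_0,\ldots,\tilde u_{m-1})$, which has norm at most $Cr$. This gives (b), and (c) with $\nu=n+mn_u$.

For the remainder of the proof, suppose Assumption~\ref{ass:twist} holds. By \eqref{eq:repair}, it suffices to cover the trajectories $\tilde{\mathbf w}$, and we drop the tilde. They have cost at most $V_N(z_0)+Ch^2$, so the same reduction applies to them. Their adjoint sequences satisfy $\|p_j\|\leq Cr$, by \eqref{eq:decay} for $j\geq m$ and by \eqref{eq:adjoint} for $j<m$. Put $\phi_j=\nabla_uH(w_j,p_{j+1})$, which vanishes for $j\geq m$. Since $p_m=\nabla V_{N-m}(z_m)$, the chain rule gives $\nabla_xF_N=p_0$ and $\nabla_{u_j}F_N=\phi_j$ at the head $(z_0,\mathbf u)$.

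\emph{Step 2: Approximate monotonicity.}
For all $(x',\mathbf u')\in\mathcal D\times\mathcal U^m$, we claim that
\begin{align}
V_N(x')\leq{}&V_N(z_0)+p_0^\top(x'-z_0)+\sum_{j<m}\phi_j^\top(u_j'-u_j)\notag\\
&+C\bigl(\|x'-z_0\|^2+\|\mathbf u'-\mathbf u\|^2+h^2\bigr).\label{eq:support}
\end{align}
Along a convergent sequence, the limit has no active state constraints after stage zero. Hence $V_N(x')\leq F_N(x',\mathbf u')$ for all $(x',\mathbf u')\in\mathcal D\times\mathcal U^m$ within a fixed distance of the head. Since $F_N(z_0,\mathbf u)\leq V_N(z_0)+Ch^2$, Taylor's theorem gives \eqref{eq:support} there. It extends to the remaining points with a larger constant, because $V_N$, $p_0$ and $\phi_j$ are bounded.

Take $x'=z_0$, and move only $u_j$ towards $v\in\mathcal U$, by the fraction $h/(h+\|v-u_j\|)$ of the distance. Then \eqref{eq:support} gives
\begin{equation}\label{eq:approx_vi}
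\phi_j^\top(v-u_j)\geq-Ch\,(h+\|v-u_j\|).
\end{equation}
Now consider two of the trajectories, and denote differences between them by $\Delta$. Adding \eqref{eq:approx_vi} for the two gives
\begin{equation}\label{eq:input_monotone}
\Delta\phi_j^\top\Delta u_j\leq Ch\,(h+\|\Delta u_j\|).
\end{equation}
Similarly, apply \eqref{eq:support} to each trajectory with its inputs unchanged and $x'$ the other initial state, and add. For a constant $L$, we obtain
\begin{equation}
\Delta p_0^\top\Delta z_0\leq L\bigl(\|\Delta z_0\|^2+h^2\bigr).
\end{equation}
Following Minty \cite{Minty1962}, set $y=(L+1)z_0-p_0\in\mathbb R^n$. Then $\Delta y^\top\Delta z_0\geq\|\Delta z_0\|^2-Lh^2$, and hence
\begin{equation}\label{eq:minty}
\|\Delta z_0\|+\|\Delta p_0\|\leq C(\|\Delta y\|+h).
\end{equation}

\emph{Step 3: Recovering the inputs.}
Let $\alpha_j=\|\Delta z_j\|+\|\Delta p_j\|$. We claim that there is $\delta>0$ such that any two trajectories whose heads are within $\delta$ satisfy
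\begin{equation}\label{eq:forward}
\max_{j<m}\|\Delta u_j\|\leq C(\alpha_0+h).
\end{equation}

If not, there is a sequence of pairs with $N_k,t_k\to\infty$ that violate \eqref{eq:forward} with constant $k$, and whose heads are within $1/k$. Passing to a subsequence, the first members converge to some $\bar{\mathbf w}\in\mathcal O$, and their adjoint sequences converge stage by stage to a bounded sequence $(\bar p_j)$. By \eqref{eq:adjoint} and \eqref{eq:approx_vi}, this is a costate of $\bar{\mathbf w}$. By Lemma~\ref{lem:tail}, the second members have the same limits for $j\leq m$.

Since $\nabla H$ is continuously differentiable, for $j<m$ we have
\begin{align}
\Delta p_j&=H_{xx}\Delta z_j+H_{xu}\Delta u_j+f_x^\top\Delta p_{j+1}+\xi_j,\\
\Delta\phi_j&=H_{ux}\Delta z_j+H_{uu}\Delta u_j+f_u^\top\Delta p_{j+1}+\xi_j',
\end{align}
where the derivatives are evaluated at $(\bar w_j,\bar p_{j+1})$, and both remainders are $o(\|\Delta w_j\|+\|\Delta p_{j+1}\|)$. As $f_x$ is invertible, the first equation gives
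\begin{equation}\label{eq:next_costate}
\Delta p_{j+1}=-f_x^{-\top}H_{xu}\Delta u_j+O(\alpha_j)+o(\|\Delta u_j\|).
\end{equation}
Substituting into the second,
\begin{equation}
\Delta\phi_j=M_j\Delta u_j+O(\alpha_j)+o(\|\Delta u_j\|).
\end{equation}
The twist condition and \eqref{eq:input_monotone} now yield
\begin{equation}
c\|\Delta u_j\|^2\leq C(\alpha_j+h)\|\Delta u_j\|+Ch^2,
\end{equation}
so $\|\Delta u_j\|\leq C(\alpha_j+h)$. The dynamics and \eqref{eq:next_costate} then give $\alpha_{j+1}\leq C(\alpha_j+h)$. Induction over the $m$ stages proves \eqref{eq:forward} along the sequence with a fixed constant, which is a contradiction.

\emph{Step 4: Covering.}
Divide the heads into a bounded number of classes of diameter at most $\delta$. Subdivide each class according to the cube of side $h$ that contains $y$. Since $\|y\|\leq Cr$, this produces at most $Ct^n$ subclasses. By \eqref{eq:minty} and \eqref{eq:forward}, heads in one subclass differ by at most $Ch$, and therefore so do the trajectories. This proves (c) with $\nu=n$.
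\end{proof}

\begin{thebibliography}{99}

\bibitem{Johansen2004}
T.~A. Johansen, ``Approximate explicit receding horizon control of constrained nonlinear systems,'' \emph{Automatica}, vol.~40, pp.~293--300, 2004.

\bibitem{Bemporad2006}
A.~Bemporad and C.~Filippi, ``An algorithm for approximate multiparametric convex programming,'' \emph{Comput. Optim. Appl.}, vol.~35, pp.~87--108, 2006.

\bibitem{Malyuta2019}
D.~Malyuta and B.~A\c{c}{\i}kme\c{s}e, ``Approximate multiparametric mixed-integer convex programming,'' arXiv:1902.10994, 2019.

\bibitem{Fabiani2023}
F.~Fabiani and P.~J. Goulart, ``Reliably-stabilizing piecewise-affine neural network controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, 2023.

\bibitem{Hertneck2018}
M.~Hertneck, J.~K\"ohler, S.~Trimpe, and F.~Allg\"ower, ``Learning an approximate model predictive controller with guarantees,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~3, 2018.

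\bibitem{Alsmeier2026}
H.~Alsmeier, M.~Pfefferkorn, and R.~Findeisen, ``Certified neural approximation of robust nonlinear model predictive control,'' arXiv:2610.29559, 2026.

\bibitem{Wang2026}
A.~A. Wang, K.~Margellos, and M.~Cannon, ``Stability certification for approximate nonlinear model predictive control,'' arXiv:2611.18401, 2026.

\bibitem{Du1994}
K.~Du and R.~B. Kearfott, ``The cluster problem in multivariate global optimization,'' \emph{J. Global Optim.}, vol.~5, pp.~253--265, 1994.

\bibitem{Wechsung2014}
A.~Wechsung, S.~D. Schaber, and P.~I. Barton, ``The cluster problem revisited,'' \emph{J. Global Optim.}, vol.~58, pp.~429--438, 2014.

\bibitem{Kannan2017}
R.~Kannan and P.~I. Barton, ``The cluster problem in constrained global optimization,'' \emph{J. Global Optim.}, vol.~69, pp.~629--676, 2017.

\bibitem{Houska2019}
B.~Houska and B.~Chachuat, ``Global optimization in Hilbert space,'' \emph{Math. Program.}, vol.~173, pp.~221--249, 2019.

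\bibitem{Zhang2022}
S.~Zhang and X.~A. Sun, ``Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization,'' arXiv:1912.13278, 2019.

\bibitem{Akian2023}
M.~Akian, S.~Gaubert, and S.~Liu, ``An adaptive multi-level max-plus method for deterministic optimal control problems,'' arXiv:2304.10342, 2023.

\bibitem{Minty1962}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, pp.~341--346, 1962.

\bibitem{Alberti1999}
G.~Alberti and L.~Ambrosio, ``A geometrical approach to monotone functions in $\mathbb R^n$,'' \emph{Math. Z.}, vol.~230, pp.~259--316, 1999.

\bibitem{McCann2012}
R.~J. McCann, B.~Pass, and M.~Warren, ``Rectifiability of optimal transportation plans,'' arXiv:1003.4556, 2010.

\bibitem{Cannarsa2004}
P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

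\bibitem{Na2020}
S.~Na and M.~Anitescu, ``Exponential decay in the sensitivity analysis of nonlinear dynamic programming,'' arXiv:1912.06734, 2019.

\bibitem{Munos2011}
R.~Munos, ``Optimistic optimization of a deterministic function without the knowledge of its smoothness,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~24, 2011.

\bibitem{Bachoc2021}
F.~Bachoc, T.~Cesari, and S.~Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' arXiv:2102.01977, 2021.

\bibitem{Faulwasser2020}
T.~Faulwasser and A.~Murray, ``Turnpike properties in discrete-time mixed-integer optimal control,'' arXiv:2002.02049, 2020.

\bibitem{Rockafellar1970}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
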